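# SHARP CONDITIONS ON THE BARRIER PARAMETERS IN THE APPROXIMATE INERTIAL PROXIMAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate inertial proximal method is coupled with a barrier for a solvable convex program satisfying Slater's condition in a Hilbert space. The stepsizes $\lambda_k$ stay away from zero, the inertial coefficients stay away from one, the errors and inertial terms satisfy the usual summability conditions, and the barrier parameters $\nu_k$ decrease to zero. We determine exactly when weak convergence of the whole sequence is guaranteed. For the inverse barrier, the condition is $\nu_k=O((\lambda_1+\dots+\lambda_k)^{-2})$ for continuous data and $\sum\lambda_k\nu_k^{2/3}<+\infty$ for $C^\infty$ data. Whenever the condition fails, there is a program of the class, with at most three variables and one linear constraint, on which the method oscillates from every starting point. Thus the condition $\sum\lambda_k\nu_k<+\infty$ proposed by Moudafi and Elisabeth does not suffice for the inverse barrier. We show that it is the exact condition for the logarithmic barrier. Exact conditions are also found for all inverse power barriers and for data with Hölder gradients.

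**AMS Subject Classification:** 90C25; 47H05, 65K05

**Key Words:** inertial proximal algorithm, enlargements, barrier methods, weak convergence, sharp conditions, counterexamples

## 1. Introduction and Preliminaries

This paper concerns the convex program

$$\text{minimize } h(x)\quad\text{over } C:=\{x\in\mathcal H:\ g_i(x)\le 0,\ i=1,\dots,m\}, \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space and $h,g_i:\mathcal H\to\mathbb R$ are convex and continuous. We always assume that the solution set $S$ is nonempty and that some $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$.

Inertia was added to the proximal method by Alvarez [1] and by Alvarez and Attouch [2]. Moudafi and Elisabeth [17] measured the errors of this method with the enlargement of Burachik, Iusem and Svaiter [8],

$$T^\varepsilon(x):=\{v:\ \langle v-u,x-y\rangle\ge-\varepsilon\ \text{ whenever } u\in T(y)\}.$$

Following Lemaire [16], they also replaced the objective at step $k$ by an approximation $f_k$. We consider both features together:

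$$0\in x_k-x_{k-1}-\alpha_k(x_{k-1}-x_{k-2})+\lambda_k(\partial f_k)^{\varepsilon_k}(x_k),\qquad k\ge1. \tag{1.2}$$

Since $\partial_\varepsilon f\subset(\partial f)^\varepsilon$, this contains the perturbed method of [17, Section 3.2]. For (1.1) we take

$$f_k=h+\nu_k\sum_{i=1}^m b(-g_i), \tag{1.3}$$

where $\{\nu_k\}$ is positive, nonincreasing and tends to zero. Here $b(t)=+\infty$ for $t\le0$. For $t>0$, either $b(t)=t^{-p}$ with $p>0$ (the *barrier of order $p$*, or inverse barrier when $p=1$), or $b(t)=-\ln t$.

How fast must $\nu_k$ decrease for the whole sequence to converge? Proposition 3.1 of [17] assumes that $\sum\lambda_k\max\{f_k(z)-f_k(x_k),0\}$ is finite for each $z\in S$. Remark 3.2 there asserts that $\sum\lambda_k\nu_k<+\infty$ ensures this for the inverse barrier. However, $f_k(z)=+\infty$ as soon as a constraint is active at $z$, so the question is left open. (Formula (3.32) of [17] has a logarithm in the denominator and is not a barrier as printed. We treat both of its natural readings.)

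The other results known to us on convergence of the whole sequence are of two kinds. Some assume that approximation errors are summable; see [3], [9], [15], [16], and [6] in continuous time. For the inverse barrier, $\inf f_k-\min_C h$ is typically of order $\sqrt{\nu_k}$, and summing this gap leads to $\sum\lambda_k\sqrt{\nu_k}<+\infty$. The others use additional structure of the data or of the optimal path [9], [10].

On the negative side, Gilbert, Gonzaga and Karas [11] and Bolte and Pauwels [7] constructed nonconvergent central paths. Tao [19] recently gave nonconvergent sequences for splitting methods with variable smoothing. These examples do not determine the parameters for which (1.2) converges.

We answer the question under the remaining hypotheses of [17]. Throughout, the stepsizes satisfy $\lambda_k\ge\lambda>0$, and $\sigma_k:=\lambda_1+\dots+\lambda_k$. A sequence $\{x_k\}$ is called *admissible* if it satisfies (1.2) for some $\alpha_k$ and $\varepsilon_k\ge 0$ with

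$$0\le\alpha_k\le\alpha<1,\qquad \sum\lambda_k\varepsilon_k<+\infty,\qquad \sum\alpha_k|x_{k-1}-x_{k-2}|^2<+\infty. \tag{1.4}$$

For $0<\gamma\le1$, the class $C^{1,\gamma}$ consists of the differentiable functions with locally $\gamma$-Hölder gradient. Each condition in the following table is necessary and sufficient for all admissible sequences, on all programs of the class, to converge weakly to a solution.

| Data $h,g_i$ | Barrier of order $p$ | Logarithmic barrier |
|---|---|---|
| continuous, or $C^1$ | $\sup_k\sigma_k^{p+1}\nu_k<+\infty$ | $\sum\lambda_k\nu_k<+\infty$ |
| $C^{1,\gamma}$ | $\sum\lambda_k\nu_k^{(1+\gamma)/(1+\gamma+p)}<+\infty$ | $\sum\lambda_k\nu_k<+\infty$ |
| $C^\infty$ | $\sum\lambda_k\nu_k^{2/(2+p)}<+\infty$ | $\sum\lambda_k\nu_k<+\infty$ |

The first entry is strictly weaker than summability of the weighted gaps. For example, it allows $p=1$, $\lambda_k=1$ and $\nu_k=k^{-2}$.

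Three standard tools will be used. The first is Opial's lemma [18]: if $\lim|x_k-z|$ exists for every $z\in S$ and all weak cluster points lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$. The second says that if nonnegative sequences satisfy

$$A_k+B_k\le(1+\Delta_k)A_{k-1}+E_k,\qquad \sum(\Delta_k+E_k)<+\infty, \tag{1.5}$$

then $\{A_k\}$ converges and $\sum B_k<+\infty$.

For the third, let $\{\mu_k\}_{k\ge1}$ satisfy $\mu_k\ge\lambda_k$ and $\sup_k\mu_k/\lambda_k<+\infty$. We call $\{x_k\}_{k\ge n}$ a *proximal orbit* if $x_{k-1}-x_k\in\mu_k\partial f_k(x_k)$ for $k>n$, with $n$, $x_n$ and such a sequence $\{\mu_k\}$ arbitrary. For every $y\in\mathcal H$, the subgradient inequality then gives

$$|x_k-y|^2-|x_{k-1}-y|^2+|x_k-x_{k-1}|^2=2\langle x_k-x_{k-1},x_k-y\rangle\le2\mu_k\big(f_k(y)-f_k(x_k)\big). \tag{1.6}$$

Section 2 proves that the conditions in the table are sufficient. Section 3 constructs a counterexample for every choice of parameters that violates them.

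## 2. The Convergence Results

### 2.1. Reduction to Proximal Orbits

The next lemma is in the spirit of asymptotic equivalence [4]. The weights $t_k$ in its proof are those of Attouch and Cabot [5].

**Lemma 2.1.** *Let the $f_k$ be proper closed convex functions and let $\{x_k\}$ be admissible. For every $\eta>0$ there is a proximal orbit $\{z_k\}$ with $\limsup|x_k-z_k|\le\eta$. Consequently:*

1. *If every proximal orbit converges weakly to a point of a closed set $S$, then so does $\{x_k\}$.*
2. *A strong cluster point common to all proximal orbits is a strong cluster point of $\{x_k\}$.*

*Proof.* Put $t_k:=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots$. Then $1\le t_k\le(1-\alpha)^{-1}$ and $t_{k-1}-1=\alpha_kt_k$. Set

$$v_k:=(t_k-1)(x_k-x_{k-1}),\qquad u_k:=x_k+v_k,\qquad \mu_k:=t_k\lambda_k.$$

By (1.4), $\sum|v_k|^2<+\infty$. Moreover,

$$u_k-u_{k-1}=t_k\big(x_k-x_{k-1}-\alpha_k(x_{k-1}-x_{k-2})\big),$$

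so that $u_{k-1}-u_k\in\mu_k(\partial f_k)^{\varepsilon_k}(x_k)$.

Let $\{z_k\}_{k\ge n}$ be the proximal orbit with steps $\mu_k$ and $z_n=u_n$, and put $d_k:=u_k-z_k$. The definition of the enlargement gives $\langle d_k-d_{k-1},d_k-v_k\rangle\le\mu_k\varepsilon_k$. Hence

$$|d_k|^2-|d_{k-1}|^2\le2\mu_k\varepsilon_k+2\langle d_k-d_{k-1},v_k\rangle-|d_k-d_{k-1}|^2\le2\mu_k\varepsilon_k+|v_k|^2.$$

The right-hand side is summable and $d_n=0$. Thus $\sup_k|d_k|\le\eta$ if $n$ is large. Since $v_k\to0$, the main assertion follows, and with it item 2.

For item 1, let $\bar z_\eta\in S$ be the weak limit of the orbit associated with $\eta$. The sequence $\{x_k\}$ is bounded, and all its weak cluster points lie within $\eta$ of $\bar z_\eta$. As $\eta$ is arbitrary, there is only one such point, and it belongs to $S$. □

### 2.2. A Weak Convergence Result Without Summable Gaps

The property of barriers that we exploit is their joint convexity in $x$ and a suitable power of the parameter.

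**Theorem 2.1.** *Let $F:\mathcal H\times[0,+\infty[\,\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Assume that $f:=F(\cdot,0)$ is proper, that $S:=\operatorname{Argmin}f\neq\emptyset$, and that $F\ge\min f$. Let $\{w_k\}$ be positive and nonincreasing, put $f_k:=F(\cdot,w_k)$, and assume that $f_1$ is proper. If*

$$\sup_k\sigma_kw_k<+\infty, \tag{2.1}$$

*then every admissible sequence converges weakly to a point of $S$.*

*Proof.* Assume that $\min f=0$. Fix $z_*\in S$ and $q\in\operatorname{dom}f_1$, and put $q(w):=z_*+(w/w_1)(q-z_*)$. By convexity,

$$F(q(w),w)\le\frac{w}{w_1}f_1(q),\qquad 0\le w\le w_1. \tag{2.2}$$

In particular, each $f_k$ is proper. By Lemma 2.1 it suffices to consider a proximal orbit $\{x_k\}_{k\ge n}$.

Let $s_k:=\mu_1+\dots+\mu_k$. By (2.1) there is $A>0$ such that $W_k:=A/s_k\ge2w_k$ for all $k$. Increasing $n$, we may assume that $n\ge1$ and $W_n\le w_1$. Put $\bar x_n:=q(W_n)$ and, for $k>n$,

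$$\theta_k:=\frac{w_k}{W_{k-1}},\qquad \rho_k:=\frac{W_{k-1}-W_k}{W_{k-1}-w_k},\qquad \bar x_k:=(1-\rho_k)\bar x_{k-1}+\rho_kx_k.$$

Both $\theta_k$ and $\rho_k$ lie in $]0,1[$, and $W_k=(1-\rho_k)W_{k-1}+\rho_kw_k$. Therefore the numbers $V_k:=F(\bar x_k,W_k)\ge0$ are finite and satisfy

$$V_k\le(1-\rho_k)V_{k-1}+\rho_kf_k(x_k).$$

Since $s_k\rho_k=\mu_k/(1-\theta_k)$, this can be rewritten as

$$s_kV_k-s_{k-1}V_{k-1}\le\frac{\mu_k}{1-\theta_k}\big(f_k(x_k)-\theta_kV_{k-1}\big). \tag{2.3}$$

Take any $z\in S$ and put $y:=(1-\theta_k)z+\theta_k\bar x_{k-1}$. Joint convexity gives $f_k(y)\le\theta_kV_{k-1}$. We insert $y$ in (1.6), whose left-hand side is affine in $y$, divide by $1-\theta_k$, and use (2.3). We obtain

$$\begin{aligned}|x_k-z|^2-|x_{k-1}-z|^2&+\frac{\theta_k}{1-\theta_k}\big(|x_k-\bar x_{k-1}|^2-|x_{k-1}-\bar x_{k-1}|^2\big)\\&+|x_k-x_{k-1}|^2\le2(s_{k-1}V_{k-1}-s_kV_k).\end{aligned} \tag{2.4}$$

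Let $\omega_k:=w_k/(W_k-w_k)$. Because $w_k\le w_{k-1}$,

$$(1-\rho_k)\,\omega_k=\frac{\theta_k}{1-\theta_k}=\frac{w_k}{W_{k-1}-w_k}\le\omega_{k-1}.$$

Also $x_k-\bar x_k=(1-\rho_k)(x_k-\bar x_{k-1})$, so that

$$\omega_k|x_k-\bar x_k|^2\le\frac{\theta_k}{1-\theta_k}|x_k-\bar x_{k-1}|^2.$$

With $R_k:=\omega_k|x_k-\bar x_k|^2+2s_kV_k\ge0$, inequality (2.4) now yields

$$|x_k-z|^2+R_k+|x_k-x_{k-1}|^2\le|x_{k-1}-z|^2+R_{k-1}. \tag{2.5}$$

Thus $\{x_k\}$ is bounded, $x_k-x_{k-1}\to0$, and $|x_k-z|^2+R_k$ converges.

Taking $y=q(w_k)$ in (1.6) and using (2.2), $w_k\to0$ and $\mu_k\ge\lambda$, we get $F(x_k,w_k)\to0$. By weak lower semicontinuity of $F$, every weak cluster point lies in $S$. Let $z$ and $z'$ be two such points. Since $R_k$ does not depend on $z$, the difference $|x_k-z|^2-|x_k-z'|^2$ converges, and so does $\langle x_k,z-z'\rangle$. Passing to the two subsequences gives $|z-z'|^2=0$. □

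**Remark 2.1.** Testing against a convex combination of a solution and earlier iterates is familiar from accelerated methods [13] and from last-iterate estimates [20]. The subtraction of two energies in the last step also appears in the proof of Jang and Ryu [14] for Nesterov's method. The particular device used here is to average the pairs $(x_k,w_k)$ so that the averaged parameter is exactly $A/s_k$. For this reason $\{w_k\}$ needs no regularity beyond monotonicity.

**Corollary 2.1.** *For the program (1.1), every admissible sequence converges weakly to a solution in each of the following cases:*

1. *$f_k$ is given by (1.3) with the barrier of order $p$, and $\sup_k\sigma_k^{p+1}\nu_k<+\infty$.*
2. *$f_k$ equals $h$ on the nonempty set $C_k:=\{x: g_i(x)\le-w_k,\ i=1,\dots,m\}$ and $+\infty$ elsewhere, where $\{w_k\}$ is positive, nonincreasing and satisfies (2.1).*

*Proof.* In case 1 put $w_k:=\nu_k^{1/(p+1)}$. For $w\ge0$ define $B(t,w):=w^{p+1}/t^p$ if $t>0$, $B(0,0):=0$, and $B:=+\infty$ otherwise. This is the closed perspective of $b$, so it is convex and lower semicontinuous. It is also nonincreasing in $t$. Theorem 2.1 therefore applies to $F(x,w):=h(x)+\sum_iB(-g_i(x),w)$.

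In case 2 take $F(x,w):=h(x)$ if $g_i(x)+w\le0$ for all $i$, and $F(x,w):=+\infty$ otherwise. □

### 2.3. Smooth Data and the Logarithmic Barrier

Smoothness of the data allows the parameters to decrease more slowly.

**Theorem 2.2.** *Let $h$ and the $g_i$ be of class $C^{1,\gamma}$, put $r:=1+\gamma$, and use the barrier of order $p$. If*

$$\sum\lambda_k\nu_k^{r/(r+p)}<+\infty, \tag{2.6}$$

*then every admissible sequence converges weakly to a solution of (1.1).*

*Proof.* Put $w_k:=\nu_k^{1/(p+1)}$ and $\tau_k:=\nu_k^{1/(r+p)}$. Then

$$w_k=o(\tau_k),\qquad \nu_kw_k^{-p}=w_k,\qquad \nu_k\tau_k^{-p}=\tau_k^r.$$

Fix $z\in S$. We first construct points $y_k\to z$ such that

$$\sum|y_k-y_{k-1}|<+\infty\qquad\text{and}\qquad f_k(y_k)-\inf f_k=O(\tau_k^r)\ \text{ as }k\to+\infty. \tag{2.7}$$

Let $I$ be the set of constraints active at $z$. Put $\ell_0(u):=\langle\nabla h(z),u\rangle$ and $\ell_i(u):=-\langle\nabla g_i(z),u\rangle$ for $i\in I$. The vector $\hat u:=\hat x-z$ satisfies $\ell_i(\hat u)>0$ for $i\in I$.

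On the finite-dimensional span of these gradients, consider the linear program $\min\{\ell_0(u):\ell_i(u)\ge0,\ i\in I\}$. It is feasible, and so is its dual, by the Karush–Kuhn–Tucker conditions at $z$. The Goldman–Tucker theorem [12] states that such a pair of linear programs has a strictly complementary pair of solutions. Hence there are $J\subset I$, numbers $\pi_i>0$ for $i\in J$, and a vector $u_0$ such that

$$\ell_0=\sum_{i\in J}\pi_i\ell_i,\qquad \ell_i(u_0)=0\ \ (i\in J),\qquad \ell_i(u_0)>0\ \ (i\in I\setminus J).$$

On the set where $\ell_i(u)>0$ for all $i\in J$, which contains $\hat u$, define

$$\Psi(u):=\sum_{i\in J}\big(\pi_i\ell_i(u)+\ell_i(u)^{-p}\big).$$

The vectors $(\ell_i(u))_{i\in J}$, $u\in\mathcal H$, form a subspace of $\mathbb R^J$, and the sum has compact sublevel sets in the open positive orthant. So $\Psi$ attains its minimum $\psi$ at some $u_1$. If $J=\emptyset$, we take $\psi=0$ and $u_1=0$.

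Let $x=z+w_ku$ be strictly feasible. Convexity gives $h(x)\ge h(z)+w_k\ell_0(u)$ and $0<-g_i(x)\le w_k\ell_i(u)$ for $i\in J$. Hence $f_k(x)\ge h(z)+w_k\Psi(u)$, and

$$\inf f_k\ge h(z)+w_k\psi. \tag{2.8}$$

Now set

$$y_k:=z+\tau_ku_0+w_ku_1+K\tau_k^r\hat u.$$

For each fixed $K$ we have $|y_k-z|\le(|u_0|+1)\tau_k$ when $k$ is large. So the first-order Taylor remainders of $h$ and the $g_i$ about $z$, evaluated at $y_k$, are eventually at most $C_0\tau_k^r$, with $C_0$ independent of $K$. Choose $K$ such that $K\ell_i(\hat u)\ge C_0$ for $i\in I$. Then, for large $k$,

$$-g_i(y_k)\ge\begin{cases}w_k\ell_i(u_1),&i\in J,\\ \tau_k\ell_i(u_0)/2,&i\in I\setminus J,\\ -g_i(z)/2,&i\notin I.\end{cases}$$

Since $\ell_0(u_0)=0$, we also have $h(y_k)\le h(z)+w_k\ell_0(u_1)+O(\tau_k^r)$. Therefore

$$f_k(y_k)\le h(z)+w_k\psi+O(\tau_k^r).$$

Together with (2.8) and the monotonicity of $\tau_k$ and $w_k$, this proves (2.7). It also shows that $\inf f_k\to h(z)$.

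The remaining argument is the usual one for summable approximations; compare [9]. Let $\{x_k\}$ be a proximal orbit and put $\Delta_k:=|y_k-y_{k-1}|$. Then

$$|x_{k-1}-y_k|^2\le(1+\Delta_k)|x_{k-1}-y_{k-1}|^2+\Delta_k+\Delta_k^2.$$

By (1.6), (2.6) and (2.7), relation (1.5) holds for large $k$ with $A_k=|x_k-y_k|^2$ and $B_k=2\mu_k(f_k(x_k)-\inf f_k)$. Thus $\lim|x_k-z|$ exists, and $h(x_k)\le f_k(x_k)\to h(z)$. The iterates are feasible, so their weak cluster points lie in $S$. As $z\in S$ was arbitrary, Opial's lemma and Lemma 2.1 complete the proof. □

For the logarithmic barrier, sufficiency follows from a routine argument, and the new part is the converse in Theorem 3.3.

**Proposition 2.1.** *With the logarithmic barrier, if $\sum\lambda_k\nu_k<+\infty$, then every admissible sequence converges weakly to a solution of (1.1).*

*Proof.* Let $\{x_k\}$ be a proximal orbit, let $z\in S$, and put $y:=(x_k+z)/2$. Since $-g_i(y)\ge-g_i(x_k)/2$,

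$$f_k(y)-f_k(x_k)\le\tfrac12\big(h(z)-h(x_k)\big)+m\nu_k\ln2.$$

By (1.6),

$$|x_k-z|^2+2\mu_k\big(h(x_k)-h(z)\big)\le|x_{k-1}-z|^2+4m\mu_k\nu_k\ln2.$$

We conclude by (1.5), Opial's lemma and Lemma 2.1. □

## 3. Sharpness of the Conditions

### 3.1. Two Ingredients

In this section $\mathcal H$ is $\mathbb R^2$ or $\mathbb R^3$, with canonical basis $\{e_i\}$. All our programs will have optimal value $0$ and solution set

$$\Sigma:=[-e_1,e_1].$$

We write $f$ for the function equal to $h$ on $C$ and to $+\infty$ elsewhere.

The first ingredient is a decay estimate that can be fixed before the program is constructed. Given a positive nonincreasing sequence $w_k\to0$, put

$$\delta_k:=\Big(\frac{1+\sum_{j\le k}\lambda_jw_j}{\sigma_k}\Big)^{1/2}. \tag{3.1}$$

Since $\sigma_k\to+\infty$, we have $\delta_k\to0$.

**Lemma 3.1.** *Assume that $\min f=0$, $S=\Sigma$ and $f_k\ge f_{k+1}\ge f$. Assume also that $f_k(w_kv)\le Lw_k$ for all $k$, for some vector $v$ and some constant $L$. Then every proximal orbit satisfies $f(x_k)\le\delta_k$ for all large $k$, and $\operatorname{dist}(x_k,\Sigma)\to0$.*

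*Proof.* Taking $y=x_{k-1}$ in (1.6) gives, for $k\ge n+2$,

$$f_k(x_k)+\mu_k^{-1}|x_k-x_{k-1}|^2\le f_{k-1}(x_{k-1}). \tag{3.2}$$

The closed convex function $f$ has a compact set of minimizers, hence compact sublevel sets. So the orbit is bounded.

Next we sum (1.6) over the indices $j=n+1,\dots,k$, with $y=w_jv$ at index $j$. The distance terms telescope up to a bounded error, because the orbit is bounded and $\sum|w_{j+1}-w_j|<+\infty$. Using (3.2), we get

$$(\sigma_k-\sigma_n)f_k(x_k)\le\sum_{j=n+1}^k\mu_jf_j(x_j)=O\Big(1+\sum_{j\le k}\lambda_jw_j\Big).$$

Thus $f(x_k)=O(\delta_k^2)$, and both assertions follow. □

The second ingredient is a convex function whose level lines tilt alternately to the left and to the right as they approach $\Sigma$. Alternating geometry of this kind also underlies the examples in [7] and [11]. Here the scales will be fitted to the given parameters.

Fix a convex $C^\infty$ function $\chi$ on $\mathbb R$ with $\chi=0$ on $]-\infty,0]$, $\chi>0$ on $]0,+\infty[$ and $\chi'=1$ on $[1,+\infty[$. Thus $0\le\chi'\le1$. For numbers $1\ge a_j\downarrow0$ and $0<c_j\le2^{-j}$, define

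$$G(\xi,\zeta):=\chi(\xi-1)+\chi(-\xi-1)+\chi(-\zeta)+\sum_{j\ge1}G_j(\xi,\zeta), \tag{3.3}$$

$$G_j(\xi,\zeta):=c_ja_j\,\chi\Big(\frac{\zeta}{a_j}-3-(-1)^j\xi\Big).$$

We have $0\le G_j\le c_j(|\xi|+|\zeta|)$ and

$$\nabla G_j=c_j\,\chi'\Big(\frac{\zeta}{a_j}-3-(-1)^j\xi\Big)\,\big(-(-1)^ja_j,\ 1\big). \tag{3.4}$$

Hence $G$ is convex, nonnegative and of class $C^1$. Its zero set is $\Sigma$, because $a_j\to0$. For $|\xi|\le2$,

$$\begin{aligned}\zeta\le a_j\ &\Longrightarrow\ \nabla G_j=0,\\ \zeta\ge6a_j\ &\Longrightarrow\ \nabla G_j=c_j\big(-(-1)^ja_j,\,1\big)\ \text{ and }\ G_j\ge c_ja_j\chi(1).\end{aligned} \tag{3.5}$$

### 3.2. A Continuously Differentiable Counterexample

**Theorem 3.1.** *Let $\{w_k\}$ be positive and nonincreasing, with $w_k\to0$ and $\sup_k\sigma_kw_k=+\infty$. Let $f_k$ be defined either by the barrier of order $p$ with $\nu_k=w_k^{p+1}$, or by the sets $C_k$ of Corollary 2.1. There is a convex $C^1$ function $h(\xi,\zeta)$ on $\mathbb R^2$ such that, under the single constraint $-\zeta\le0$, the solution set is $\Sigma$ and every admissible sequence has both $e_1$ and $-e_1$ as cluster points.*

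*Proof.* Put $\kappa:=(p/2)^{1/(p+1)}$ in the barrier case and $\kappa:=1$ in the other case. Take $c_j:=2^{-j}$.

Starting from $a_0:=1$ and $N_0:=0$, we choose integers $M_j<N_j$ and numbers $a_j$ inductively. First take $M_j>N_{j-1}$ such that $\delta_k\le a_{j-1}$ for all $k\ge M_j$. Since $w_k\to0$ and $\{\sigma_kw_k\}$ is unbounded, we can then take $N_j>M_j$ such that

$$a_j:=\frac{\kappa w_{N_j}}6\le\frac{a_{j-1}}2\qquad\text{and}\qquad c_ja_j(\sigma_{N_j}-\sigma_{M_j})>6. \tag{3.6}$$

Let $h(\xi,\zeta):=\zeta+G(\xi,\zeta)$. The solution set is $\Sigma$, and Lemma 3.1 applies with $v=e_2$.

Let $x_k=(\xi_k,\zeta_k)$, $k\ge n$, be a proximal orbit. We claim that $\zeta_k\ge\kappa w_k$ for large $k$. For the sets $C_k$ this is immediate. For the barrier, $\zeta_k>0$ when $k>n$, and

$$\zeta_k-\zeta_{k-1}=\mu_k\big(p\nu_k\zeta_k^{-p-1}-\partial_\zeta h(x_k)\big),\qquad \partial_\zeta h\le2.$$

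So $\zeta_k\ge\min\{\zeta_{k-1},\kappa w_k\}$. Since $\{w_k\}$ is nonincreasing, induction gives $\zeta_k\ge\min\{\zeta_{n+1},\kappa w_k\}$, and the claim follows.

By the claim and Lemma 3.1, for large $j$ and $M_j\le k\le N_j$ we have

$$|\xi_k|\le2,\qquad 6a_j\le\zeta_k\le h(x_k)\le a_{j-1}.$$

Fix such a $j$, put $s:=(-1)^j$, and suppose that $s\xi_k\le1$ for all $k$ with $M_j<k\le N_j$. The first three terms of (3.3) then make a nonnegative contribution to $-s\,\partial_\xi h(x_k)$. By (3.4) and (3.5),

$$\frac{s(\xi_k-\xi_{k-1})}{\mu_k}=-s\,\partial_\xi h(x_k)\ge c_ja_j-\sum_{i>j}c_ia_i\ge\frac23c_ja_j.$$

Summing and using (3.6), we get $s(\xi_{N_j}-\xi_{M_j})>4$, which is impossible.

Hence, for every large $j$, there is $k>M_j$ with $(-1)^j\xi_k>1$. Since $\operatorname{dist}(x_k,\Sigma)\to0$, both endpoints of $\Sigma$ are cluster points of the orbit. Lemma 2.1 transfers this property to admissible sequences. □

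### 3.3. Smooth Counterexamples

Above, the $c_j$ were fixed and the $a_j$ were fitted to the parameters. Exchanging their roles makes $G$ infinitely differentiable.

**Lemma 3.2.** *Let $\delta_k\to0$, and let $\{\eta_k\}$ be positive and nonincreasing with $\sum\lambda_k\eta_k=+\infty$. The $a_j$ and $c_j$ can be chosen so that $G$ is of class $C^\infty$ and has the following property. If points $P_k=(\xi_k,\zeta_k)$ satisfy, for all large $k$,*

$$G(P_k)\le\delta_k,\qquad P_k-P_{k-1}=\mu_k\big(\eta_k'e_2-\nabla G(P_k)\big),\qquad \mu_k\ge\lambda_k,\quad \eta_k'\ge\eta_k, \tag{3.7}$$

*then $e_1$ and $-e_1$ are cluster points of $\{P_k\}$.*

*Proof.* Take $a_j:=6^{-j}$, $c_1:=1/2$ and $N_0:=0$. Given $c_j$, choose $N_j>M_j>N_{j-1}$ such that

$$\delta_k<c_ja_j\chi(1)\ \text{ for all }k\ge M_j,\qquad a_j\sum_{M_j<k\le N_j}\lambda_k\eta_k>10, \tag{3.8}$$

and put

$$c_{j+1}:=\min\{c_j/2,\ \eta_{N_j}/8,\ a_{j+1}^{\,j+1}\}.$$

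For each $l\ge1$, the derivatives of order $l$ of $G_j$ are $O(c_ja_j^{1-l})$, uniformly on $\mathbb R^2$. These bounds are summable in $j$, so $G$ is of class $C^\infty$.

Let $\{P_k\}$ satisfy (3.7). Since $G(P_k)\to0$, we have $\operatorname{dist}(P_k,\Sigma)\to0$. So, for large $j$ and $M_j\le k\le N_j$, we have $|\xi_k|\le2$ and $|\zeta_k|\le1/2$. By (3.5) and (3.8), $\zeta_k<6a_j=a_{j-1}$. Hence $\nabla G_i(P_k)=0$ for $i<j$.

Fix such a $j$, and put $s:=(-1)^j$ and $u:=(s,a_j)$. By (3.4), $\langle\nabla G_j,u\rangle=0$ everywhere, and for $k\le N_j$,

$$\sum_{i>j}\langle\nabla G_i(P_k),u\rangle\le2a_j\sum_{i>j}c_i\le4a_jc_{j+1}\le\frac{a_j\eta_k}2.$$

Suppose that $s\xi_k\le1$ for all $k$ with $M_j<k\le N_j$. The first three terms of (3.3) then have nonpositive derivatives at $P_k$ in the direction $u$. Hence (3.7) gives

$$\langle P_k-P_{k-1},u\rangle\ge\tfrac12a_j\lambda_k\eta_k.$$

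By (3.8), $\langle P_{N_j}-P_{M_j},u\rangle>5$. But this quantity is at most $4+a_j<5$. Thus, for every large $j$, there is $k>M_j$ with $(-1)^j\xi_k>1$, which proves the lemma. □

It remains to make the barrier supply the upward force $\eta_k'e_2$.

**Theorem 3.2.** *Let $p>0$, $0<\gamma\le1$ and $r:=1+\gamma$. Use the barrier of order $p$, and assume that $\sum\lambda_k\nu_k^{r/(r+p)}=+\infty$. There is a convex $C^{1,\gamma}$ function $h(\xi,\zeta,t)$ on $\mathbb R^3$, of class $C^\infty$ if $\gamma=1$, such that, under the single constraint $-t\le0$, the solution set is $\Sigma$ and every admissible sequence has both $e_1$ and $-e_1$ as cluster points.*

*Proof.* Define $\delta_k$ by (3.1) with $w_k:=\nu_k^{1/(p+1)}$. Put

$$\eta_k:=\frac\gamma8\Big(\frac{p\nu_k}2\Big)^{r/(r+p)},$$

and let $G$ be given by Lemma 3.2.

Let $\Theta$ be the convolution of $\max\{\cdot,1/4\}$ with an even $C^\infty$ probability density supported in $[-1/8,1/8]$. It is smooth, convex, nondecreasing and constant near $0$. Moreover $\Theta(R)\ge R$, with equality for $R\ge1/2$. Define

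$$R(\zeta,t):=\big(|1+\zeta|^r+|t|^r\big)^{1/r},\qquad Q(\zeta,t):=\Theta(R(\zeta,t))-(1+\zeta),$$

$$h(\xi,\zeta,t):=G(\xi,\zeta)+Q(\zeta,t).$$

The function $Q$ is convex and of class $C^{1,\gamma}$, and it is of class $C^\infty$ when $r=2$. It is nonnegative, it is positive for $t\ne0$, and $Q(0,0)=0$. So the solution set is $\Sigma$, and Lemma 3.1 applies with $v=e_3$.

For $|\zeta|\le1/2$ and $0<t\le1/2$ we have $1/2\le R\le2$. Therefore

$$\partial_tQ=(t/R)^{\gamma}\le2t^{\gamma},\qquad \partial_\zeta Q=\big(1-(t/R)^r\big)^{\gamma/r}-1\le-\frac\gamma r\,(t/R)^r\le-\frac\gamma8\,t^r. \tag{3.9}$$

Let $x_k=(\xi_k,\zeta_k,t_k)$ be a proximal orbit. By Lemma 3.1, for large $k$ we have $G(\xi_k,\zeta_k)\le\delta_k$, and (3.9) applies at $x_k$. The last coordinate satisfies

$$t_k-t_{k-1}=\mu_k\big(p\nu_kt_k^{-p-1}-\partial_tQ(\zeta_k,t_k)\big).$$

Hence $t_k\ge\min\{t_{k-1},(p\nu_k/2)^{1/(r+p)}\}$ for large $k$. Since $t_k>0$ and $\nu_k\downarrow0$, induction shows that eventually $t_k\ge(p\nu_k/2)^{1/(r+p)}$.

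By (3.9), $\eta_k':=-\partial_\zeta Q(\zeta_k,t_k)\ge\eta_k$ for large $k$. So the first two coordinates satisfy (3.7). Since $t_k\to0$, Lemmas 3.2 and 2.1 finish the proof. □

**Theorem 3.3.** *Use the logarithmic barrier, and assume that $\sum\lambda_k\nu_k=+\infty$. There is a program (1.1) on $\mathbb R^2$, with a $C^\infty$ objective and two affine constraints, whose solution set is $\Sigma$ and for which every admissible sequence has both $e_1$ and $-e_1$ as cluster points.*

*Proof.* Define $\delta_k$ by (3.1) with $w_k:=\nu_k$, put $\eta_k:=\nu_k/4$, and let $h:=G$ be given by Lemma 3.2. Take $g_1:=-(1+\zeta)/4$ and $g_2:=(\zeta-3)/4$.

At strictly feasible points $0<-g_i<1$, so $f_k\ge f_{k+1}\ge f$. Lemma 3.1 applies with $v=0$. Every proximal orbit therefore eventually satisfies $|\zeta_k|\le1/2$, and it satisfies (3.7) with

$$\eta_k'=\nu_k\Big(\frac1{1+\zeta_k}-\frac1{3-\zeta_k}\Big)\ge\frac4{15}\nu_k\ge\eta_k.$$

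We conclude by Lemmas 3.2 and 2.1. □

**Corollary 3.1.** *Let $\lambda_k\ge\lambda>0$, and let $\{\nu_k\}$ be positive and nonincreasing with limit zero. For each barrier and each class of data in the table of Section 1, the listed condition holds if and only if every admissible sequence, for every program (1.1) of the class, converges weakly to a solution.*

*Proof.* Sufficiency follows from Corollary 2.1, Theorem 2.2 and Proposition 2.1. Necessity follows from Theorems 3.1, 3.2 and 3.3. For $C^\infty$ data and the barrier of order $p$, take $\gamma=1$. □

**Remark 3.1.** 1. The counterexamples do not rely on errors or on a special choice of inertia. Take a constant stepsize $\lambda$, $\varepsilon_k=0$, arbitrary $\alpha_k\in[0,\alpha]$ with $\alpha<1$, and arbitrary starting points. In each of our programs, the subgradient inequality gives, for $k\ge2$,

$$\lambda\big(f_{k-1}(x_{k-1})-f_k(x_k)\big)\ge\Big(1-\frac\alpha2\Big)|x_k-x_{k-1}|^2-\frac\alpha2|x_{k-1}-x_{k-2}|^2.$$

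Summation shows that (1.4) holds. So all these sequences are admissible, and none converges.

2. If $\{\lambda_k\}$ is bounded, (3.2) shows that the steps of every proximal orbit in our programs tend to zero. Every point of $\Sigma$ is then a cluster point of every proximal orbit, and hence of every admissible sequence.

We end with the parameters suggested in [17, Remark 3.2].

**Example 1.** *The inverse barrier with bounded stepsizes and $\nu_k=k^{-\beta}$, $\beta>0$.* The range proposed in [17] is $\beta>1$. By Corollary 3.1, weak convergence is guaranteed exactly when

- $\beta\ge2$, for continuous or $C^1$ data;
- $\beta>1+\dfrac1{1+\gamma}$, for $C^{1,\gamma}$ data;
- $\beta>\dfrac32$, for $C^\infty$ data.

In particular, for $1<\beta\le3/2$ there is a $C^\infty$ convex objective on a half-space of $\mathbb R^3$, with a compact solution set, for which no admissible sequence converges.
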